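\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cI}{\mathcal I}
\newcommand{\cV}{\mathcal V}
\newcommand{\E}{\mathbb E}
\newcommand{\rms}[1]{\|#1\|_{\rm rms}}
\newcommand{\Inner}{\mathrm{Inner}}
\newcommand{\Cross}{\mathrm{Cross}}
\newcommand{\prox}{\mathrm{prox}}

\begin{document}
\title{CANON: One Random Shuffle Accelerates Smooth Strongly Convex Optimization Over Directed Time-Varying Networks and in Cyclic Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Over a time-varying network with condition number $\chi$, minimizing a strongly convex average of $N$ smooth convex costs with condition number $\kappa$ takes order $\chi\sqrt\kappa\log(1/\epsilon)$ rounds in the worst case. We show that one random shuffle of the data breaks this bound. Let the costs be assigned to the agents by a uniform permutation that is independent of the graphs, and let the graph of each round be strongly connected. Then $\Phi\,(D+\sqrt{D\kappa})\ln(e/\epsilon)$ rounds suffice with probability $1-\delta$. Here $D=O(\chi\log N)$ is the flooding time, and $\Phi$ is subpolynomial in $N$, $\kappa$, the dimension, $1/\delta$ and $\log(1/\epsilon)$. Messages hold $O(\log N)$ vectors if the graphs are known in advance, and $O(N^3)$ vectors otherwise. No similarity of the costs, higher smoothness or data replication is assumed. On networks with $D=N$, we prove a lower bound for zero-respecting methods that matches up to a subpolynomial factor. The same method minimizes a finite sum that is shuffled once and then read cyclically in $\Phi\,(1+\sqrt{\kappa/N})\ln(e/\epsilon)$ passes. Up to such a factor, this is the optimal complexity under random access. The main tool is a recursively cross-fitted bias correction.
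\end{abstract}

\section{Introduction and Motivation}

\IEEEPARstart{C}{ombining} information from a whole network is the expensive step of distributed optimization, so it is natural to perform many updates per combination. The MUSIC framework of Wu, Liao, Ding and Xiao \cite{music} does this with $E$ bias-corrected updates. It aims at a communication cost that falls with $E$ and has no network factor. Its convergence theorem concerns a neighborhood of the solution. For exact convergence on arbitrary data, a network factor is unavoidable. If information needs $D$ rounds to cross the network, then order $D\sqrt\kappa\log(1/\epsilon)$ rounds can be necessary, however large $E$ is \cite{scaman,adom}.

The instances behind these lower bounds put two kinds of costs on two groups of agents that the network keeps apart. The synthetic experiments in \cite{music} draw all costs independently from one distribution. This suggests asking how many network-wide combinations multiple updates can save when the costs are arbitrary but their \emph{placement} is random. We answer the question for directed and time-varying networks. Up to subpolynomial factors, the number of combinations per digit of accuracy falls from $\sqrt\kappa$ to $1+\sqrt{\kappa/D}$, and in general no further.

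The difficulty is that such a network may not let us return to an agent soon. After an iterate has been computed from some costs, those costs need not resemble the others at that iterate. For nonquadratic costs in high dimension, a one-pass method can do well on unseen data and badly on the data it has used \cite{koren}. The usual bias correction evaluates all gradients at the latest iterate, so it feeds this error back. We instead compute two iterates from disjoint groups of agents, and evaluate each group at the iterate of the other.

\subsection{Related Work}

\textbf{Exact and accelerated methods.} Exact diffusion \cite{ed} and gradient tracking \cite{diging} remove the steady-state bias of distributed gradient descent. Local updates can accelerate corrected methods \cite{proxskip}. Optimal worst-case rates on fixed networks are given in \cite{scaman}. On time-varying networks, ADOM+ \cite{adom} and Acc-GT with multiple consensus steps \cite{accgt} use $O(\chi\sqrt\kappa\log(1/\epsilon))$ rounds, which matches the lower bound in \cite{adom}.

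\textbf{Methods for random data.} Similarity-based methods \cite{dane,tian} gain when every local Hessian is close to the average one. This need not hold when an agent has a single cost. Lee et al.\ \cite{lee} obtain nearly optimal round counts for randomly partitioned data, using a server and additional resampled data on each machine. For decentralized stochastic gradient descent, the dependence on the topology is refined in \cite{vogels,takezawa}.

\textbf{Cyclic access.} A directed ring is the network form of a finite sum read in a fixed order. With random access, the optimal gradient complexity is $N+\sqrt{N\kappa}$ up to logarithms \cite{catalyst,frostig,ws}. Shamir \cite{shamir} showed that one shuffle suffices for variance-reduced least squares when $\kappa$ is at most about $N$. For general smooth losses he could reach only $\kappa\lesssim\sqrt N$, where sampling with and without replacement are indistinguishable. The pass bounds of later shuffled variance reduction methods \cite{huang,malinovsky} grow at least linearly in $\kappa$. We know of no earlier method that approaches the random-access complexity for general smooth costs after one shuffle.

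\textbf{Borrowed tools.} We use inexact accelerated proximal iterations \cite{catalyst,frostig,schmidt} and nested gradient differences \cite{svrg,snvrg}. Cross-fitting comes from semiparametric statistics \cite{dml}. Rounding an accurate answer so that its randomness can be reused goes back to \cite{saks}, and a similar idea is applied to variance reduction in \cite{jin}. Our routing combines flooding in dynamic graphs \cite{klo} with ball growing \cite{awerbuch}.

\subsection{Contributions and organization}

We call the method CANON (\underline{C}ross-fitted \underline{A}cceleration with \underline{N}ested \underline{ON}e-time batches). Its guarantees hold for smooth convex costs with a strongly convex average, under uniformly random placement.
\begin{itemize}
\item On every sequence of strongly connected digraphs that is independent of the placement, CANON needs $\Phi\,(D+\sqrt{D\kappa})\ln(e/\epsilon)$ rounds (Theorem~\ref{th:main}). Up to the subpolynomial factor $\Phi$, this replaces $\chi\sqrt\kappa$ by $\chi+\sqrt{\chi\kappa}$. It requires either advance knowledge of the graphs or long messages.
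\item For zero-respecting methods, the dependence on $(D,\kappa)$ and on $(\chi,\kappa)$ is optimal up to a subpolynomial factor (Theorem~\ref{th:lower}).
\item After one shuffle, cyclic access attains the random-access complexity up to a subpolynomial factor, with $O(\log N)$ vectors of memory. If $\kappa\le N^{1-\gamma}$ for a fixed $\gamma>0$ and the dimension is polynomial in $N$, a constant number of passes gives any inverse polynomial accuracy (Corollary~\ref{cor:cyclic}). This passes the $\sqrt N$ barrier of \cite{shamir}, with a different algorithm.
\end{itemize}

Section~\ref{II} describes the model. Section~\ref{III} develops an inexact solver, and Section~\ref{IV} makes it exact and proves the complexity bounds. Section~\ref{V} lists open questions.

\subsection{Notations}
The Euclidean and spectral norms are written $\|\cdot\|$. For a random vector, $\rms{x}=(\E\|x\|^2)^{1/2}$. Calligraphic letters denote sets of agents. The floor of a vector is taken coordinatewise.

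\section{Preliminaries}\label{II}

Given costs $f_1,\dots,f_N$ with $N\ge2$, the agents seek
\begin{equation}
x^*=\arg\min_{x\in\mathbb R^p}F(x),\qquad F=\frac1N\sum_{k=1}^Nf_k .
\end{equation}
Agent $i$ can evaluate only the gradient of $f_{\pi(i)}$, where the permutation $\pi$ is the placement. For a nonempty set $\cS$ of agents, put $F_\cS=|\cS|^{-1}\sum_{i\in\cS}f_{\pi(i)}$.

In round $t$, each agent may send a message to each of its out-neighbors in a digraph $G_t$. Computation takes place between rounds. An agent \emph{reaches} another during a time interval if a message can travel between them in that interval, using at most one edge per round and waiting where needed.

If all agents of a set reach $w$ during an interval and the graphs are known, then $w$ can obtain a sum of their vectors with one vector per message. For each pair (agent, time) from which $w$ can be reached, fix one next step, and add vectors that meet.

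For a parameter $\lambda_0>0$ chosen below, let
\[
\prox(y)=\arg\min_x\Big\{F(x)+\frac{\lambda_0}2\|x-y\|^2\Big\}.
\]
Firm nonexpansiveness gives $\|y-\prox(y)\|\le\|y-x^*\|$.

\section{Inexact CANON}\label{III}

This section solves a regularized problem to a fixed relative accuracy without a network-wide combination.

\textbf{Algorithm description.} Let $L$ be the smoothness constant of the costs. Fix integers $K\ge100$ and $J\ge2$, and put
\begin{equation}\label{eq:levels}
\lambda_j=LK^{4-2(J-j)},\qquad b_j=K^{2(J-j)+6}.
\end{equation}
Then $\lambda_0=L/\nu$ with $\nu=K^{2J-4}$, and $b_j\lambda_{j+1}=K^{12}L$. Let $M$ be the least integer with $(1-\frac1{4K})^M\le K^{-5}$. It satisfies $K\le M\le21K\ln K$.

The routine $\Inner_j(a,q)$ takes a point $a$ and a vector $q$, which serves as the gradient at $a$. At the last level, $\Inner_J(a,q)=a-q/\lambda_J$. For $0\le j<J$, start from $x_{-1}=x_0=a$. At step $t=1,\dots,M$, take a new \emph{batch} $\cS_t$ of $b_j$ agents and compute
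\begin{align}
y_t&=x_{t-1}+\tfrac{K-1}{K+1}(x_{t-1}-x_{t-2}),\nonumber\\
q_t&=q+\nabla F_{\cS_t}(x_{t-1})-\nabla F_{\cS_t}(a)+\lambda_j(x_{t-1}-a)\nonumber\\
&\qquad+(\lambda_{j+1}-\lambda_j)(x_{t-1}-y_t),\label{eq:inner}\\
x_t&=\Inner_{j+1}(x_{t-1},q_t).\nonumber
\end{align}
The output is $x_M$. One call of $\Inner_0$ uses $M^{j+1}$ batches of level $j$. Section~\ref{IV} explains how the network supplies them.

\subsection{Convergence analysis}
\subsubsection{Assumptions and additional notations}

\begin{assumption}\label{as:cost}
Each $f_k$ is convex with $L$-Lipschitz gradient, and $F$ is $\mu$-strongly convex. We write $\kappa=L/\mu$.
\end{assumption}

\begin{assumption}\label{as:place}
The costs and the graph sequence are fixed, and $\pi$ is a uniformly random permutation, drawn once.
\end{assumption}

By conditioning on the unordered collection, Assumption~\ref{as:place} also covers independent and identically distributed costs. We use the standard inequality \cite[Thm.~2.1.5]{nesterov}
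\begin{multline}\label{eq:coco}
\tfrac1{2L}\|\nabla f_k(x)-\nabla f_k(x')\|^2\\
\le f_k(x)-f_k(x')-\langle\nabla f_k(x'),x-x'\rangle .
\end{multline}

A family of batches is \emph{admissible} if it does not depend on $\pi$, its members are disjoint, and their total size is at most $N/2$. Fix such a family. Let $\cI$ be the set of agents in no batch, and fix $o\in\cI$. Define a metric on random vectors by
\begin{multline}\label{eq:metric}
d_\lambda(x,x')^2=\E\Big[\tfrac1L\|\nabla f_{\pi(o)}(x)-\nabla f_{\pi(o)}(x')\|^2\\
+\lambda\|x-x'\|^2\Big].
\end{multline}

A random object is \emph{blind to} $\cR$ if it is a function of $(\pi(i))_{i\notin\cR}$. It is then blind to every subset of $\cR$. The function $F_\cR$ is itself blind to $\cR$, since the set $\pi(\cR)$ is the complement of the other labels. If $\cR\supseteq\cI$ and $x,x'$ are blind to $\cR$, then by symmetry the first term of \eqref{eq:metric} may be replaced by its average over all agents of $\cR$.

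\subsubsection{Key lemmas}

\begin{lemma}\label{lem:sample}\textbf{(Sampling and perturbation)}
Let $\cR\supseteq\cI$, let $x,x'$ be blind to $\cR$, and put $\Delta_\cS=\nabla F_\cS(x)-\nabla F_\cS(x')$. For every fixed nonempty $\cS\subseteq\cR$ and $\lambda>0$,
\begin{align}
\rms{\Delta_\cS-\Delta_\cR}&\le\sqrt{L/|\cS|}\;d_\lambda(x,x'),\label{eq:sample}\\
d_\lambda(x,x')&\le\lambda^{-1/2}\rms{\Delta_\cR+\lambda(x-x')}.\label{eq:tilt}
\end{align}
\end{lemma}
\begin{proof}
Given $\pi$ outside $\cR$, the labels of $\cS$ are a uniform sample without replacement from $\pi(\cR)$. The variance of the sample mean is at most the population second moment divided by $|\cS|$, which gives \eqref{eq:sample}. Add \eqref{eq:coco} to its version with $x$ and $x'$ exchanged, and average over $\cR$. This gives
\[
d_\lambda(x,x')^2\le\E\langle\Delta_\cR+\lambda(x-x'),x-x'\rangle .
\]
Now use Cauchy--Schwarz and $\sqrt\lambda\rms{x-x'}\le d_\lambda(x,x')$.
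\end{proof}

The set of unused agents shrinks during a call, so we need an acceleration estimate for changing objectives.

\begin{lemma}\label{lem:acc}\textbf{(Momentum with errors)}
Let $0<\alpha<\Lambda$, $\tau=\sqrt{\alpha/\Lambda}$ and $\vartheta=1-\tau/4$. Let $P_1,P_2,\dots$ be possibly random $\alpha$-strongly convex functions with a common minimizer $\hat x$ and minimum value $0$. Suppose that $P_t\le\rho_tP_{t-1}$ for $t\ge2$, where $\rho_t\ge1$ and $\prod_t\rho_t\le2$. For random vectors $x_{-1}=x_0,x_1,\dots$ define
\begin{align*}
y_t&=x_{t-1}+\tfrac{1-\tau}{1+\tau}(x_{t-1}-x_{t-2}),\\
u_t&=\arg\min_x\big\{P_t(x)+\tfrac{\Lambda-\alpha}2\|x-y_t\|^2\big\}.
\end{align*}
If $\sqrt\alpha\rms{x_0-\hat x}\le A$ and $\sqrt\Lambda\rms{x_s-u_s}\le A\vartheta^s$ for $1\le s<t$, then
\[
\big(\E\,2P_t(u_t)\big)^{1/2}\le33A\vartheta^t/\tau .
\]
\end{lemma}
\begin{proof}
Work on one sample path and translate $\hat x$ to $0$. Set $u_0=u_{-1}=0$, $\rho_1=1$, $V_0=0$, $r_t=\|x_t-u_t\|$ and
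\[
z_t=\frac{u_t-(1-\tau)u_{t-1}}\tau,\qquad V_t=2P_t(u_t)+\alpha\|z_t\|^2 .
\]
Let $w=(1-\tau)u_{t-1}$. The objective defining $u_t$ is $\Lambda$-strongly convex, and $\Lambda\|u_t-w\|^2=\alpha\|z_t\|^2$. Hence
\begin{equation}\label{eq:three}
V_t\le2P_t(w)+(\Lambda-\alpha)\|y_t-w\|^2 .
\end{equation}
Let $\bar y=u_{t-1}+\frac{1-\tau}{1+\tau}(u_{t-1}-u_{t-2})$. Then $\|y_t-\bar y\|\le2r_{t-1}+r_{t-2}$ and $\bar y-w=\tau(\tau u_{t-1}+z_{t-1})/(1+\tau)$. Convexity of the squared norm and strong convexity of $P_t$ give
\begin{align*}
(\Lambda-\alpha)\|\bar y-w\|^2&\le\alpha(1-\tau)\big(\tau\|u_{t-1}\|^2+\|z_{t-1}\|^2\big),\\
2P_t(w)&\le(1-\tau)\big(2P_t(u_{t-1})-\alpha\tau\|u_{t-1}\|^2\big).
\end{align*}
The right sides add up to at most $(1-\tau)\rho_tV_{t-1}$. Put $\theta=1-\tau/2$. Since $P_t(w)\ge0$, the triangle inequality in \eqref{eq:three} yields
\[
\sqrt{V_t}\le\theta\sqrt{\rho_tV_{t-1}}+\sqrt\Lambda\,(2r_{t-1}+r_{t-2}).
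\]
Therefore
\[
\sqrt{V_t}\le\sqrt2\sum_{s=1}^t\theta^{t-s}\sqrt\Lambda\,(2r_{s-1}+r_{s-2}).
\]
Take root mean squares. The terms with $r_0=r_{-1}$ contribute at most $5A\vartheta^{t-1}/\tau$ to the sum. The other terms contribute at most $3A\vartheta^{t-1}/(\vartheta-\theta)=12A\vartheta^{t-1}/\tau$. Finally, $17\sqrt2/\vartheta\le33$.
\end{proof}

\begin{theorem}\label{th:inner}
Let Assumptions \ref{as:cost} and \ref{as:place} hold. Consider a call $\Inner_j(a,q)$ whose batches belong to an admissible family. Let $\cR$ contain $\cI$ and the batches of this call, and let $(a,q)$ be blind to $\cR$. Define the target $\hat x$ of the call by
\begin{equation}\label{eq:target}
\nabla F_\cR(\hat x)-\nabla F_\cR(a)+\lambda_j(\hat x-a)+q=0 .
\end{equation}
Then $d_{\lambda_j}(\Inner_j(a,q),\hat x)\le K^{-3}d_{\lambda_j}(a,\hat x)$.
\end{theorem}
\begin{proof}
The target is the minimizer of a strongly convex function, and it is blind to $\cR$. We use downward induction on $j$. For $j=J$, the output differs from $\hat x$ by $(\nabla F_\cR(\hat x)-\nabla F_\cR(a))/\lambda_J$, whose norm is at most $K^{-4}\|a-\hat x\|$. Since $L\le\lambda_J$, the claim holds with the factor $\sqrt2K^{-4}$.

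Let $j<J$. Write $\lambda=\lambda_j$, $\Lambda=K^2\lambda$ and $\vartheta=1-\frac1{4K}$, so that $d_\lambda\le d_\Lambda\le Kd_\lambda$. Put $X_t=d_\lambda(x_t,\hat x)$, $A=X_0$ and $\Delta_\cS(x)=\nabla F_\cS(x)-\nabla F_\cS(\hat x)$.

Let $\cR_t$ be $\cR$ with $\cS_t$ and all earlier batches of this call, at every level, removed. Then $x_{t-1}$ is blind to $\cR_t\cup\cS_t$, and $q_t$ is blind to $\cR_t$. Define
\begin{multline*}
P_t(x)=F_{\cR_t}(x)-F_{\cR_t}(\hat x)-\langle\nabla F_{\cR_t}(\hat x),x-\hat x\rangle\\
+\tfrac\lambda2\|x-\hat x\|^2 .
\end{multline*}
This is an average over $\cR_t$ of nonnegative functions that vanish at $\hat x$. Hence $P_t\le(|\cR_{t-1}|/|\cR_t|)P_{t-1}$. The product of these ratios is at most $2$ because $|\cR_t|\ge N/2$. Let $u_t$ be as in Lemma~\ref{lem:acc}, with $\alpha=\lambda$ and $\tau=1/K$. It is blind to $\cR_t$, so \eqref{eq:coco} gives $d_\lambda(u_t,\hat x)^2\le\E\,2P_t(u_t)$.

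By \eqref{eq:inner} and \eqref{eq:target},
\begin{align*}
q_t&=\nabla P_t(x_{t-1})+(\Lambda-\lambda)(x_{t-1}-y_t)+e_t,\\
e_t&=\big[\Delta_\cR(a)-\Delta_{\cS_t}(a)\big]+\big[\Delta_{\cS_t}(x_{t-1})-\Delta_{\cR_t}(x_{t-1})\big].
\end{align*}
Apply \eqref{eq:sample} in $\cR$ to the first bracket. For the second, apply it twice in $\cR_t\cup\cS_t$ and use $|\cR_t|\ge b_j$. This gives $\rms{e_t}\le\sqrt{L/b_j}\,(A+2X_{t-1})$.

Let $\hat x_t$ be the target of the $t$th subcall with respect to $\cR_t$. Subtracting the equations of $\hat x_t$ and $u_t$ gives
\[
\nabla F_{\cR_t}(\hat x_t)-\nabla F_{\cR_t}(u_t)+\Lambda(\hat x_t-u_t)=-e_t .
\]
Thus $d_\Lambda(\hat x_t,u_t)\le K^{-6}(A+2X_{t-1})$ by \eqref{eq:tilt}. The induction hypothesis gives $d_\Lambda(x_t,\hat x_t)\le K^{-3}d_\Lambda(x_{t-1},\hat x_t)$. For $\omega_t=d_\Lambda(x_t,u_t)$, the triangle inequality now yields
\begin{equation}\label{eq:omega}
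\omega_t\le K^{-2}\big(X_{t-1}+d_\lambda(u_t,\hat x)\big)+2K^{-6}(A+2X_{t-1}).
\end{equation}

We show by induction on $t$ that $\omega_t\le A\vartheta^t$ for $1\le t\le M$. If this holds before $t$, Lemma~\ref{lem:acc} gives $d_\lambda(u_s,\hat x)\le33KA\vartheta^s$ for $s\le t$, and hence $X_{t-1}\le35KA\vartheta^t$. Minimality of $M$ gives $1\le2K^5\vartheta^t$. By \eqref{eq:omega},
\[
\omega_t\le\big(68K^{-1}+4K^{-1}+140K^{-5}\big)A\vartheta^t\le A\vartheta^t .
\]
It follows that $X_M\le34KA\vartheta^M\le K^{-3}A$.
\end{proof}

\begin{remark}\textbf{(Sizes of the batches)}
Apart from lower-order factors, a batch of size $b$ is requested $\sqrt{\nu/b}$ times. Its level therefore consumes $\sqrt{\nu b}$ agents, and finding unused ones will take about $\sqrt{\nu b}$ rounds per request. Every level then costs about $\nu$ rounds. This balance is the reason for nesting.
\end{remark}

\section{Exact CANON}\label{IV}

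Theorem~\ref{th:inner} controls the gradients of the unused costs only. To reach high accuracy we must also account for the used ones. Table~\ref{tab} compares the resulting method with earlier work.

\begin{table*}
\centering
\caption{Rounds on time-varying networks with condition number $\chi$, omitting constants and the factor $\log(1/\epsilon)$.}\label{tab}
\begin{tabular}{lllll}
\hline
Result & Placement & Future graphs & Vectors per message & Rounds\\
\hline
ADOM+ \cite{adom}, Acc-GT \cite{accgt} & arbitrary & unknown & $O(1)$ & $\chi\sqrt\kappa$\\
Lower bound for span methods \cite{adom} & worst case & known & unlimited & $\chi\sqrt\kappa$\\
Exact CANON & random & known & $O(\log N)$ & $\Phi\,(\chi+\sqrt{\chi\kappa})$\\
Exact CANON & random & unknown & $O(N^3)$ & $\Phi\,(\chi+\sqrt{\chi\kappa})$\\
Lower bound for zero-respecting methods & random & known & unlimited & $\chi/\log\chi+\sqrt{\chi\kappa}$\\
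\hline
\end{tabular}
\end{table*}

\textbf{Cross-fitted correction.} Set $\Cross_0(y)=y$. For $k\ge1$, the routine $\Cross_k(y)$ runs $\Cross_{k-1}(y)$ twice with disjoint batches. Let $a,a'$ be the outputs, and let $\cU,\cU'$ be the unions of the batches of the two runs. Let $\cR$ be the complement of $\cU\cup\cU'$ in the whole network. One network-wide combination computes
\begin{equation}\label{eq:cross}
\begin{aligned}
q={}&\nabla F_\cR(a)+\lambda_0(a-y)\\
&+\frac1N\sum_{i\in\cU}\big(\nabla f_{\pi(i)}(a')-\nabla F_\cR(a')\big)\\
&+\frac1N\sum_{i\in\cU'}\big(\nabla f_{\pi(i)}(a)-\nabla F_\cR(a)\big).
\end{aligned}
\end{equation}
The routine returns $\Inner_0(a,q)$, computed with new batches. The agents that produced $a$ are evaluated only at $a'$, and conversely. A call of $\Cross_m$ has fewer than $2^m$ combinations and at most $n_j=2^mM^{j+1}$ batches of level $j$.

\textbf{Outer iteration.} Put $\Lambda=\mu+\lambda_0$, $\tau=\sqrt{\mu/\Lambda}$, $\vartheta=1-\tau/4$ and $A=\|\nabla F(0)\|/\sqrt\mu$. If $A=0$, return $0$. Otherwise start from $x_{-1}=x_0=0$ and perform $H=\lceil\frac4\tau\ln\frac{34\kappa}{\tau\epsilon}\rceil$ steps of
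\begin{align}
y_t&=x_{t-1}+\tfrac{1-\tau}{1+\tau}(x_{t-1}-x_{t-2}),&&\textbf{(extrapolate)}\nonumber\\
v_t&=\Cross_m(y_t),&&\textbf{(solve)}\label{eq:outer}\\
x_t&=h_t\lfloor v_t/h_t+\xi_t\rfloor .&&\textbf{(round)}\nonumber
\end{align}
Here $h_t=A\vartheta^t/\sqrt{\Lambda p}$, and the $\xi_t$ are independent and uniform on $[0,1)^p$. Batches must be disjoint within one outer step only.

\textbf{Parameters.} For $\epsilon,\delta\in(0,1)$ let
\begin{gather*}
T=\ln\frac{100\,pN\kappa\ln(e/\epsilon)}\delta,\qquad K=\big\lceil100e^{\sqrt{T\ln T}}\big\rceil,\\
m=\lceil2T/\ln K\rceil,\qquad \ell=1+\lfloor\log_2N\rfloor,\\
Z(J)=4^{m+1}J^2\ell K^8M^{2J}.
\end{gather*}
With $D$ as in Assumption~\ref{as:net} below, choose the largest $J\ge2$ such that $Z(J)\le D$. If there is none, exact CANON is defined to be Nesterov's method \cite{nesterov} with one network-wide combination per gradient.

\subsection{Convergence analysis of exact CANON}

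\begin{assumption}\label{as:net}
Every $G_t$ is strongly connected. The integer $D\le N$ is such that every agent reaches every other during any $D$ consecutive rounds.
\end{assumption}

By strong connectivity, the set reached from an agent gains a member in each round until it contains everyone. Hence $D=N$ is always a valid choice.

\begin{lemma}\label{lem:cross}\textbf{(Cross-fitted correction)}
Let Assumptions \ref{as:cost} and \ref{as:place} hold, with any $K\ge100$, $J\ge2$ and $m\ge1$. If $y$ is deterministic and the batches of $\Cross_m(y)$ are admissible, then
\[
\rms{\Cross_m(y)-\prox(y)}\le K^{-2m}\sqrt N\,\|y-x^*\| .
\]
\end{lemma}
\begin{proof}
By induction, the output of each run is a function of $\pi$ on its own batches. Indeed, \eqref{eq:cross} involves the other agents only through $F_\cR$, which is blind to $\cR$. Thus $a$ is blind to $\cU'\cup\cR$, the point $a'$ is blind to $\cU\cup\cR$, and $q$ is blind to $\cR$.

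Write $\hat x=\prox(y)$, $d=d_{\lambda_0}$ and $\Delta_\cS(x)=\nabla F_\cS(x)-\nabla F_\cS(\hat x)$. Suppose that $d(a,\hat x)$ and $d(a',\hat x)$ are at most $B$. If $a$ and $a'$ are both replaced by $\hat x$, the right side of \eqref{eq:cross} becomes $\nabla F(\hat x)+\lambda_0(\hat x-y)=0$. Subtracting this identity gives $q=\Delta_\cR(a)+\lambda_0(a-\hat x)+e$, where
\[
e=\tfrac{|\cU|}N\big(\Delta_\cU(a')-\Delta_\cR(a')\big)+\tfrac{|\cU'|}N\big(\Delta_{\cU'}(a)-\Delta_\cR(a)\big).
\]
Terms belonging to empty sets are zero. Apply \eqref{eq:sample} twice in $\cU\cup\cR$. Since $|\cU|\le N/2\le|\cR|$, the first term has root mean square at most
\[
\frac{|\cU|}N\Big(\sqrt{L/|\cU|}+\sqrt{L/|\cR|}\Big)B\le\sqrt{2L/N}\,B .
\]
The second term is bounded in the same way.

Let $\tilde x$ be the target of $\Inner_0(a,q)$ with respect to $\cR$. It satisfies $\Delta_\cR(\tilde x)+\lambda_0(\tilde x-\hat x)=-e$. Since $N\ge b_0=K^{10}L/\lambda_0$, inequality \eqref{eq:tilt} gives $d(\tilde x,\hat x)\le3K^{-5}B$. By Theorem~\ref{th:inner},
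\[
d(\Inner_0(a,q),\hat x)\le(K^{-3}+6K^{-5})B\le K^{-2}B .
\]
At depth $0$ we have $d(y,\hat x)\le\sqrt{L+\lambda_0}\,\|y-\hat x\|$. Iterate $m$ times, and use $1+\nu\le N$ and $\|y-\hat x\|\le\|y-x^*\|$.
\end{proof}

An agent can reach many others quickly, but their replies may need $D$ rounds to come back. The next lemma shows that many replies meet quickly at some other agent.

\begin{lemma}\label{lem:relay}\textbf{(Relay)}
Let Assumption~\ref{as:net} hold. For every agent $v$, time $t$ and integer $1\le s\le N$, there are times $t\le t'\le t''\le t+\ell s$, an agent $w$, and a set of at least $s/2$ agents with the following property. Each agent of the set is reached by $v$ during $[t,t']$ and reaches $w$ during $[t',t'']$.
\end{lemma}
\begin{proof}
Let $\cV_k$ be the set reached by $v$ during $[t,t+ks]$. Since $2^\ell>N$, some $0\le k<\ell$ has $|\cV_{k+1}|\le2|\cV_k|$. Take $t'=t+ks$ and $t''=t'+s$. During $[t',t'']$, each member of $\cV_k$ reaches at least $s$ agents, all of them in $\cV_{k+1}$. Some $w\in\cV_{k+1}$ is therefore reached by at least $s|\cV_k|/|\cV_{k+1}|\ge s/2$ members of $\cV_k$.
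\end{proof}

From now on,
\[
\Phi=\exp\big(C\sqrt{T\ln T}\big)=\big(pN\kappa\ln(e/\epsilon)/\delta\big)^{o(1)},
\]
where the absolute constant $C$ may change between occurrences.

\begin{theorem}\label{th:main}
Let Assumptions \ref{as:cost}--\ref{as:net} hold. Suppose that the agents have identifiers and shared random bits, and know $N$, $D$, $L$ and $\mu$. Exact CANON can be run in at most
\[
\Phi\,\big(D+\sqrt{D\kappa}\big)\ln(e/\epsilon)
\]
rounds so that, with probability at least $1-\delta$ over $\pi$ and the random bits, every agent obtains $x$ with $\|x-x^*\|\le\epsilon\|x^*\|$. Each message holds $O(\log N)$ vectors if the graph sequence is known in advance. Without this knowledge, $O(N^3)$ vectors and their labels suffice.
\end{theorem}
\begin{proof}
A network-wide combination takes $2D$ rounds: flood the query points, then collect the sum. If the graphs are unknown, the individual terms are flooded instead. If $Z(2)>D$, then $D\le\Phi$, and the $O(D\sqrt\kappa\ln(e\kappa/\epsilon))$ rounds of Nesterov's method meet the bound. Assume now that $Z(2)\le D$. Since $\lambda_0\le L$, we have $\tau^{-2}\le2\kappa$ and $H\le24\kappa\ln(e/\epsilon)$.

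\emph{Step 1: batches for known graphs.} Put $s_j=4Jn_jb_j$ for $0\le j<J$, and allot $\ell s_j$ rounds to each batch of level $j$. Since $M\ge K$, we have $n_j^2b_j\le4^mK^8M^{2J}$. The batches of one outer step thus take at most
\[
\ell\sum_jn_js_j\le Z(J)\le D\le N
\]
rounds. This also shows that $s_j\le N$, that $\sum_jn_jb_j\le N/2$, and that $J+m=O(\log N)$.

Give each agent an independent uniform color in $\{0,\dots,J-1\}$. For each triple $(v,t,j)$, fix a relay set from Lemma~\ref{lem:relay} with $s=s_j$. It contains at least $2n_jb_j$ agents of color $j$ in expectation. By Chernoff's bound, it contains fewer than $n_jb_j$ with probability at most $e^{-K^8/4}$. Each outer step will take at most $D+3\cdot2^mD$ rounds, so the run lasts at most $8HN^2$ rounds and at most $e^{4T}$ triples matter. Since $K\ge100T$, all these sets contain $n_jb_j$ agents of the required color, except with probability $\delta/2$. Fix such a coloring.

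One agent $v$ holds the state of the algorithm, which has $O(J+m)$ vectors. To process a batch of level $j$, it floods this state. Earlier batches of the current outer step have used at most $(n_j-1)b_j$ agents of color $j$, so the relay set contains $b_j$ unused ones. Those with the smallest identifiers form the batch. Their gradient differences are summed on the way to $w$. The agent $w$ also receives the state and becomes its holder.

\emph{Step 2: batches for unknown graphs.} During a call of $\Inner_0$ we allow competing \emph{versions}. A version consists of a state and the list of batches used so far in the outer step. Its height is the number of batches completed in this call.

Agents forward all versions and replies that they hold. On receiving a version, an agent replies with the gradient difference that it requests. Suppose that an agent holds a version of height $k$ requesting a batch of level $j$, together with $b_j$ replies to it from agents of color $j$ that are not on its list. The agent then creates a version of height $k+1$, unless it has already created one of that height. All choices are made using identifiers and lists only.

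If a version of height $k$ exists at time $t$, the relay set from Step 1 shows that one of height $k+1$ exists by time $t+\ell s_j$. A finished version therefore exists when the allotted time ends. Creation then stops. After $D$ more rounds of flooding, all agents adopt the finished version whose creator has the smallest identifier, and discard the rest. A call produces at most $N^2$ versions and $N^3$ replies.

In both implementations, the adopted batches depend only on the graphs and the colors. They are therefore admissible in every outer step.

\emph{Step 3: accuracy.} Define an ideal process $(x_t^\circ,y_t^\circ)$ by replacing $\Cross_m$ with $\prox$ in \eqref{eq:outer}, keeping the same $\xi_t$. It does not depend on $\pi$. Its rounding error at step $t$ is at most $h_t\sqrt p=A\vartheta^t/\sqrt\Lambda$, and $\sqrt\mu\|x^*\|\le A\le\kappa\sqrt\mu\|x^*\|$. Apply Lemma~\ref{lem:acc} to each realization, with $P_t=F-F(x^*)$ and $\alpha=\mu$. This gives
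\[
\|x_t^\circ-x^*\|\le\frac{34A\vartheta^t}{\tau\sqrt\mu},\qquad
\|y_t^\circ-x^*\|\le\frac{182A\vartheta^t}{\tau\sqrt\mu}.
\]
In particular, $\|x_H^\circ-x^*\|\le\epsilon\|x^*\|$.

Two vectors $v,v'$ are rounded differently by the same $\xi_t$ with probability at most $\sqrt p\,\|v-v'\|/h_t$. Given $\xi_1,\dots,\xi_{t-1}$, the point $y_t^\circ$ is deterministic and $\pi$ is still uniform. By Lemma~\ref{lem:cross}, the vectors $\Cross_m(y_t^\circ)$ and $\prox(y_t^\circ)$ are rounded differently with probability at most
\[
182\,p\sqrt N\,\tau^{-2}K^{-2m}\le364\,p\kappa\sqrt N\,e^{-4T}.
\]
The sum over $t\le H$ is at most $\delta/2$. Outside these events, induction gives $x_t=x_t^\circ$ for all $t$. The output is flooded in $D$ final rounds.

\emph{Step 4: number of rounds.} Both $m$ and $J$ are $O(\sqrt{T/\ln T})$, and $M/K\le21\ln K$. By maximality of $J$,
\[
D<Z(J+1)=\nu\,4^{m+1}(J+1)^2\ell K^{14}(M/K)^{2J+2}\le\Phi\nu .
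\]
Hence $\tau^{-2}=1+\kappa/\nu\le\Phi\,(1+\kappa/D)$. The run takes $O(2^mDH)$ rounds, which is within the stated bound.
\end{proof}

Following \cite{adom}, a network has \emph{condition number at most $\chi$} if each $G_t$ supports a matrix $W_t$ whose row and column sums are $1$ and for which $\|W_t-\mathbf1\mathbf1^T/N\|^2\le1-1/\chi$.

\begin{corollary}\label{cor:chi}
For a network with condition number at most $\chi$, the conclusion of Theorem~\ref{th:main} holds with $\Phi\,(\chi+\sqrt{\chi\kappa})\ln(e/\epsilon)$ rounds.
\end{corollary}
\begin{proof}
Every entry of a product of $k>2\chi\ln N$ such matrices differs from $1/N$ by less than $1/N$, so it is nonzero. For powers of $W_t$, this proves strong connectivity. For consecutive matrices, it shows that Assumption~\ref{as:net} holds with $D\le2\chi\ln N+1$. The factor $\ln N$ is absorbed by $\Phi$.
\end{proof}

In the \emph{cyclic model}, one processor reads $f_{\pi(1)},\dots,f_{\pi(N)}$ repeatedly in this order. It evaluates at most two gradients of a cost at each visit.

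\begin{corollary}\label{cor:cyclic}
Under Assumptions \ref{as:cost} and \ref{as:place}, a cyclic method that knows $L$ and $\mu$ and stores $O(\log N)$ vectors finds $x$ with $\|x-x^*\|\le\epsilon\|x^*\|$, with probability at least $1-\delta$, in the following numbers of passes.
\begin{enumerate}
\item[(i)] In general, $\Phi\,(1+\sqrt{\kappa/N})\ln(e/\epsilon)$ passes suffice.
\item[(ii)] Fix $\gamma\in(0,1)$ and $c>0$. If $\kappa\le N^{1-\gamma}$ and $\max\{p,1/\epsilon,1/\delta\}\le N^c$, a number of passes depending only on $\gamma$ and $c$ suffices. The memory constant may then depend on $\gamma$ and $c$.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) Choose the parameters for $D=N$. Within each outer step, take the batches to be consecutive intervals of positions, in order of use. They are admissible, and the sets $\cU,\cU'$ are intervals. Each call of $\Inner_0$ takes one pass, and so does each evaluation of \eqref{eq:cross}. Steps 3 and 4 above apply, with $O(2^mH)$ passes.

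(ii) For bounded $N$, gradient descent suffices, so let $N$ be large. Take $K=\lceil N^{\gamma/32}\rceil$ and the largest $J$ with $\nu\le N^{1-\gamma/2}$. Then $J$ is bounded and $\nu\ge N^{1-3\gamma/4}$. For any fixed $m$ and large $N$, the total size of the batches is at most
\[
2^mJ(21\ln K)^JK^{11}\nu\le N/2 ,
\]
so Lemma~\ref{lem:cross} applies.

Run \eqref{eq:outer} with $y_t=x_{t-1}$ and $h_t=N^{-\gamma/4}\|\nabla F(y_t)\|/(L\sqrt p)$, stopping if the gradient vanishes. The map $\prox$ contracts the distance to $x^*$ by a factor of at most $\lambda_0/\mu\le N^{-\gamma/4}$. Each ideal rounded step therefore contracts it by a factor of at most $2N^{-\gamma/4}$, and a bounded number of steps reaches accuracy $\epsilon$. As in Step 3, each step differs from the ideal one with probability at most $p\kappa N^{1/2+\gamma/4}K^{-2m}$. A constant $m$ makes the sum of these probabilities at most $\delta$.
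\end{proof}

\subsection{Discussion}
\subsubsection{Optimality of the communication complexity}

In a \emph{zero-respecting} method, each agent has a set of known coordinates, initially empty. Its query points and its output are supported on this set. The set grows by the supports of the gradients that the agent evaluates, and in each round by the sets of its in-neighbors. Randomization, knowledge of the graphs, message length and the number of local updates are unrestricted. Linear-span methods such as MUSIC, started from zero, are zero-respecting. So is CANON, because the rounding keeps zero coordinates at zero.

We consider two networks, both of which satisfy Assumption~\ref{as:net} with $D=N$. The first is the directed ring. The second, a variant of the network in \cite{adom}, is the undirected star whose center in round $t$ is agent $1+(t\bmod N)$. It has condition number at most $N$, as one sees by taking $I-W_t$ to be its Laplacian divided by $N$. The costs split Nesterov's chain \cite{nesterov} in the manner of \cite{as}.

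\begin{theorem}\label{th:lower}
Let $\kappa\ge2$ and $\epsilon\le(4N)^{-7}$. There are $\mu$-strongly convex, $L$-smooth quadratic costs in dimension $O(\sqrt\kappa\ln(1/\epsilon))$ with the following property. On either network and for every placement, a zero-respecting method needs at least
\[
\frac1{16}\max\Big\{\sqrt{N\kappa},\frac N{\ln4N}\Big\}\ln\frac1{2\epsilon}
\]
rounds before any agent outputs $x$ with $\|x-x^*\|\le\epsilon\|x^*\|$.
\end{theorem}
\begin{proof}
Define $\zeta\in(0,1)$ by $\zeta+\zeta^{-1}=2+2N/(\kappa-1)$. Then
\begin{equation}\label{eq:zeta}
\ln(1/\zeta)\le\min\{2\sqrt{N/\kappa},\ \ln4N\}.
\end{equation}
Let $k=\lfloor\ln(1/(2\epsilon))/\ln(1/\zeta)\rfloor$, so that $k\ge6$, and put $p=2k$. In this proof, subscripts on $x$ denote coordinates. Define the terms $g_0=(x_1-1)^2$, $g_i=(x_i-x_{i+1})^2$ for $1\le i<p$, and $g_p=(1-\zeta)x_p^2$.

Give every cost the summand $\frac\mu2\|x\|^2$. Add $\frac{L-\mu}4g_i$ to $f_1$ for even $i$, and to $f_2$ for odd $i$. Terms in the same cost involve disjoint coordinates, so every cost is $L$-smooth. The equations $\nabla F=0$ are solved by $x_i^*=\zeta^i$. Any $x$ supported on the first $k$ coordinates therefore has
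\[
\frac{\|x-x^*\|^2}{\|x^*\|^2}\ge\frac{\zeta^{2k}}{1+\zeta^{2k}}\ge2\epsilon^2 .
\]

Coordinate $i+1$ first becomes known to the holder of $g_i$. For $i\ge1$, this happens only after coordinate $i$ has travelled to it from the holder of $g_{i-1}$. These transfers between the holders of $f_1$ and $f_2$ occupy disjoint time intervals.

On the ring, two consecutive transfers take at least $N$ rounds. On the star, every transfer includes a round in which one of the two holders is the center. Indeed, until such a round the centers are distinct, none of them knows the coordinate when its round begins, and so only centers learn it. On either network, at most the first $3+2Q/N$ coordinates are known after $Q$ rounds. This is at most $k$ when $Q\le Nk/4$. The result follows from \eqref{eq:zeta} and $\lfloor z\rfloor\ge z/2$ for $z\ge1$.
\end{proof}

A pass in the cyclic model takes $N$ rounds on the directed ring. Hence Corollary~\ref{cor:cyclic}(i) is also optimal among zero-respecting methods, up to a subpolynomial factor.

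\subsubsection{Necessity of independence}
The graphs and the costs may be chosen adversarially, but before $\pi$ is drawn. An adversary who chooses the graphs after seeing $\pi$ can relabel them and undo the shuffle. The lower bound of order $\chi\sqrt\kappa\log(1/\epsilon)$ in \cite{adom} then applies again.

\subsubsection{Choices of $K$ and $m$}
Each level of cross-fitting doubles the work and reduces the error by $K^2$, while the batches grow by a fixed power of $K$. Balancing these costs with the factor $(M/K)^{2J}$ gives $\Phi$. The dimension enters only through the rounding. The constants are very large, so these are statements about complexity, and we make no claim about practical speed.

\section{Conclusion and future work}\label{V}

For smooth convex costs with a strongly convex average, one random placement lets multiple updates replace most network-wide combinations on strongly connected directed and time-varying networks. Up to subpolynomial factors, the cost per digit is $D+\sqrt{D\kappa}$ rounds, or $1+\sqrt{\kappa/N}$ passes in cyclic order. Zero-respecting methods cannot do better in general. Two questions remain open. The first is whether $\Phi$ can be made polylogarithmic. The second is whether the same round count is possible with short messages when the future graphs are unknown.

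\end{document}
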